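# Minimaxity of generalized Bayes estimators of normal precisions via likelihood ratio ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsukuma and Kubokawa proved that a hierarchical truncated prior yields a minimax estimator of $k$ normal precisions under a normalized squared loss. Their theorem assumes more than four degrees of freedom in each sample, together with integrability, monotonicity and limit conditions on an absolutely continuous second stage prior. A short, self-contained proof is given here under the same assumptions. After rescaling, the posterior distribution of the hyperparameter increases in the likelihood ratio order with the total sum of squares and stays below $\chi^2_{4(k-1)}$. One sign-change inequality then controls both the posterior mean and the risk. The estimator is never differentiated, and no integration by parts involves the prior.

*Key words and phrases:* Baranchik condition, expansion estimator, generalized Bayes estimator, minimaxity, monotone likelihood ratio, precision, Stein phenomenon.

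## 1 Introduction

The Stein phenomenon occurs for the precisions of several normal populations as well as for their means. Tsukuma and Kubokawa (2009), cited below as TK, established this and constructed generalized Bayes minimax estimators. The subject of this paper is the proof of their main result, Theorem 3.1. All references to the text of TK are to the discussion paper of November 2007.

Let $s_1,\dots,s_k$ be independent with $\eta_i s_i\sim\chi^2_{n_i}$, where $n_i>4$ and the precisions $\eta_i=\sigma_i^{-2}$ are unknown. Put $T=\sum_i s_i$. The joint density is

$$
p(\boldsymbol s)\propto\prod_{i=1}^k \eta_i^{n_i/2}s_i^{n_i/2-1}e^{-\eta_is_i/2},
$$

and an estimator $\boldsymbol\delta$ of $\boldsymbol\eta=(\eta_1,\dots,\eta_k)^t$ has risk $r(\boldsymbol\delta,\boldsymbol\eta)=E\|\boldsymbol\delta-\boldsymbol\eta\|^2$. The benchmark is the best usual estimator $\boldsymbol\delta^{BU}$, with components $(n_i-4)/s_i$. As in TK, minimaxity refers to the normalized loss

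$$
\|\boldsymbol\delta-\boldsymbol\eta\|^2\Big/\sum_{i=1}^k\frac{\eta_i^2}{n_i-2}. \tag{1.1}
$$

Since $\boldsymbol\delta^{BU}$ is minimax for (1.1), it is enough to dominate it. The generalized Bayes estimators in question have the form

$$
\boldsymbol\delta_\phi=\boldsymbol\delta^{BU}+\frac{\phi(T)}{T}(1,\dots,1)^t. \tag{1.2}
$$

The only earlier proof of the theorem that we know is the one in TK. It uses the chi-square identity to obtain a differential inequality for $\phi$. Differentiating $\phi$ introduces a second posterior moment, which is handled by two integrations by parts against the prior and a covariance inequality. A second ratio of integrals is then differentiated, and the covariance inequality is applied again.

We replace these calculations by a comparison of densities. The number $\phi(T)$ is the posterior mean of $T\gamma$, where $\gamma$ is the hyperparameter. The monotonicity assumption of TK makes the distribution of $T\gamma$ increase with $T$, and their limit assumption places it below $\chi^2_{4(k-1)}$. Thus $\phi$ is non-decreasing and at most $4(k-1)$. The one-line inequality that compares these means also shows that any such positive $\phi$ lowers the risk.

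The tools have a history in the estimation of means. Conditions of the type "monotone and bounded" are due to Baranchik (1970), and monotonicity conditions on the logarithmic derivative of a mixing density appear in Faith (1978) and Fourdrinier, Strawderman and Wells (1998). Rescaling the mixing variable to obtain a monotone likelihood ratio is also a known device; see the account of Maruyama (2003) in Brandwein and Strawderman (2012, Section 6).

The closest recent argument is Lemma 6 of Bhagwat, Strawderman and George (2026), which verifies Baranchik's conditions for normal means by an integration by parts followed by a likelihood ratio comparison. Counterparts of those two steps occur inside the calculation of TK, so our two properties of $\phi$ are implicit there. That route requires control of boundary terms of the prior, whereas the comparison with a chi-square density produces none.

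Section 2 gives the sign-change inequality and the risk comparison, and Section 3 proves the theorem. The minimaxity of $\boldsymbol\delta^{BU}$, which TK state without proof, is verified in Section 4, so no result from the papers above is needed.

## 2 Improvement via monotone expansion

### 2.1 A sign-change inequality

The following fact is the classical argument behind monotone likelihood ratio comparisons; see Lehmann and Romano (2005, Section 3.4).

**Lemma 2.1** *Let $v$ be integrable on $(0,\infty)$ with $\int v=0$. Suppose that $v\le0$ on $(0,c)$ and $v\ge0$ on $(c,\infty)$ for some $c>0$. Then $\int av\ge0$ for every non-decreasing function $a$ such that $av$ is integrable.*

**Proof.** We have $\int av=\int\{a-a(c)\}v$, and the last integrand is nonnegative. ∎

### 2.2 Condition for domination

For absolutely continuous $\phi$, the next criterion is essentially the monotone case of Proposition 2.3 of TK. The use of the arithmetic and harmonic means in the last step is theirs.

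**Proposition 2.1** *Let $k\ge2$, and let $\phi$ be non-decreasing with $0<\phi\le4(k-1)$. Then $r(\boldsymbol\delta_\phi,\boldsymbol\eta)<r(\boldsymbol\delta^{BU},\boldsymbol\eta)$ for every $\boldsymbol\eta$.*

**Proof.** All expectations below are finite, because $\phi$ is bounded, $T\ge s_i$ and $E[s_i^{-2}]<\infty$. Fix the coordinates other than $s_i$ and put

$$
v(s_i)=-2\frac{\partial}{\partial s_i}\frac{p(\boldsymbol s)}{T}
=\frac{p(\boldsymbol s)}{s_iT}\Big\{\eta_is_i+\frac{2s_i}{T}-(n_i-2)\Big\}.
$$

Since $p/T$ vanishes as $s_i\to0$ and as $s_i\to\infty$, we have $\int v=0$. The expression in braces increases with $s_i$ from $-(n_i-2)$ to $\infty$. Lemma 2.1 therefore gives $\int\phi(T)v\,\mathrm ds_i\ge0$. Integrating over the other coordinates and rearranging, we get

$$
E\Big[\frac{\phi(T)}T\Big(\frac{n_i-4}{s_i}-\eta_i\Big)\Big]
\le 2E\Big[\frac{\phi(T)}T\Big(\frac1T-\frac1{s_i}\Big)\Big].
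$$

Expanding the squared loss of (1.2) now yields

$$
r(\boldsymbol\delta_\phi,\boldsymbol\eta)-r(\boldsymbol\delta^{BU},\boldsymbol\eta)
\le E\Big[\frac{\phi(T)}{T^2}\Big\{k(\phi(T)+4)-4T\sum_{i=1}^k\frac1{s_i}\Big\}\Big].
$$

This is negative, since $k(\phi+4)\le4k^2$, while $T\sum_i s_i^{-1}>k^2$ unless all the $s_i$ are equal. ∎

## 3 Generalized Bayes estimators under the truncated prior

The prior of TK gives the hyperparameter $\gamma>0$ a possibly improper density $\pi_2(\gamma)$, and takes

$$
\pi_1(\boldsymbol\eta\mid\gamma)\propto\prod_{i=1}^k\gamma^2(\eta_i-\gamma)^{n_i/2-3}\eta_i^{-n_i/2}I(\eta_i>\gamma), \tag{3.1}
$$

with a normalizing constant free of $\gamma$. Write

$$
w_T(\gamma)=\gamma^{2k}e^{-T\gamma/2}\pi_2(\gamma),
$$

and suppose that $0<\int w_T<\infty$ for all $T>0$. Then $\gamma w_T(\gamma)$ is also integrable, being bounded by a multiple of $w_{T/2}(\gamma)$.

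In the variables $\gamma$ and $\xi_i=\eta_i-\gamma>0$, the posterior density is proportional to

$$
w_T(\gamma)\prod_{i=1}^k\xi_i^{n_i/2-3}e^{-s_i\xi_i/2}.
$$

Hence $E[\xi_i\mid\boldsymbol s]=(n_i-4)/s_i$, and the generalized Bayes estimator $\boldsymbol\delta^{GB}=E[\boldsymbol\eta\mid\boldsymbol s]$ is (1.2) with

$$
\phi(T)=E[T\gamma\mid\boldsymbol s]=\int_0^\infty zf_T(z)\,\mathrm dz,
\qquad f_T(z)\propto z^{2k}e^{-z/2}\pi_2(z/T). \tag{3.2}
$$

Here $f_T$ is the posterior density of $T\gamma$. The following is Theorem 3.1 of TK, with the strictness of the improvement made explicit.

**Theorem 3.1** *Let $\pi_2$ be positive and locally absolutely continuous on $(0,\infty)$, with $\int w_T<\infty$ for all $T>0$. Suppose that $h(\gamma)=-\gamma\pi_2'(\gamma)/\pi_2(\gamma)$ is non-decreasing and that*

$$
\lim_{T\to\infty}R(T)\ge3,\qquad\text{where}\quad
R(T)=\frac{\int_0^\infty h(\gamma)w_T(\gamma)\,\mathrm d\gamma}{\int_0^\infty w_T(\gamma)\,\mathrm d\gamma}. \tag{3.3}
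$$

*Then $r(\boldsymbol\delta^{GB},\boldsymbol\eta)<r(\boldsymbol\delta^{BU},\boldsymbol\eta)$ for every $\boldsymbol\eta$, and $\boldsymbol\delta^{GB}$ is minimax for the loss* (1.1).

As in TK, condition (3.3) presupposes that the integrals defining $R(T)$ converge. Positivity is implicit in their division by $\pi_2$; priors supported on a smaller interval are covered in Remark 3.1.

**Proof.** We first show that $h\ge3$. Fix $c>0$. Since $h-h(c)$ is nonpositive on $(0,c)$ and nonnegative on $(c,\infty)$,

$$
R(T)-h(c)\le
\frac{\int_c^\infty\{h(\gamma)-h(c)\}\gamma^{2k}e^{T(c-\gamma)/2}\pi_2(\gamma)\,\mathrm d\gamma}
{\int_0^c\gamma^{2k}e^{T(c-\gamma)/2}\pi_2(\gamma)\,\mathrm d\gamma}. \tag{3.4}
$$

As $T\to\infty$, the numerator does not increase and the denominator tends to infinity. Thus $h(c)\ge3$. In particular $\pi_2(\gamma)\ge\pi_2(1)\gamma^{-3}$ on $(0,1)$, so the integrability of $w_T$ forces $k\ge2$.

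Now let $f_\infty(z)\propto z^{2k-3}e^{-z/2}$ be the density of $\chi^2_{4(k-1)}$. For $0<T<U<\infty$ and almost every $z$, (3.2) gives

$$
z\frac{\mathrm d}{\mathrm dz}\log\frac{f_U(z)}{f_T(z)}=h(z/T)-h(z/U)\ge0,
\qquad
z\frac{\mathrm d}{\mathrm dz}\log\frac{f_\infty(z)}{f_U(z)}=h(z/U)-3\ge0.
$$

Both ratios of probability densities are therefore non-decreasing, so $f_U-f_T$ and $f_\infty-f_U$ satisfy the conditions on $v$ in Lemma 2.1. Taking $a(z)=z$, we obtain

$$
0<\phi(T)\le\phi(U)\le E[\chi^2_{4(k-1)}]=4(k-1).
$$

By Proposition 2.1, $\boldsymbol\delta^{GB}$ has everywhere smaller risk than $\boldsymbol\delta^{BU}$, which is minimax by Proposition 4.1 below. ∎

The proof also explains the limit condition. Clearly $R(T)\ge h(0+)$, while (3.4) gives $\limsup_{T\to\infty}R(T)\le h(c)$ for every $c>0$. This leads to the following description.

**Corollary 3.1** *Suppose that the assumptions of Theorem 3.1 other than* (3.3) *hold and that the integrals defining $R(T)$ converge. Then $R(T)\to h(0+)$ as $T\to\infty$. Consequently,* (3.3) *holds if and only if $\gamma^3\pi_2(\gamma)$ is non-increasing.*

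**Remark 3.1** Suppose that $\pi_2$ is positive only on an interval $(b_0,b)$, and that the hypotheses and integrals are restricted to that interval. Inequality (3.4) still gives $h\ge3$ there. If $\pi_2$ is continuous on $(0,\infty)$, this forces $b_0=0$. When $b_0=0$, the two density ratios remain non-decreasing on the supports of their numerators, taking the value $+\infty$ where only the denominator vanishes. The proof therefore applies unchanged, even if $\pi_2$ jumps to zero at $b$. For example, $\pi_2(\gamma)=\gamma^{-3}I(\gamma<1)$ gives a minimax estimator for $k\ge2$.

## 4 Minimaxity of the best usual estimator

This section supplies the background fact that turns domination into minimaxity. It is independent of Sections 2 and 3.

From $E[s_i^{-1}]=\eta_i/(n_i-2)$ and $E[s_i^{-2}]=\eta_i^2/\{(n_i-2)(n_i-4)\}$, we find

$$
r(\boldsymbol\delta^{BU},\boldsymbol\eta)=2\sum_{i=1}^k\frac{\eta_i^2}{n_i-2}.
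$$

Thus $\boldsymbol\delta^{BU}$ has constant risk $2$ under (1.1). A perturbation of (3.1) at $\gamma=1$ gives the matching lower bound.

**Proposition 4.1** *If all $n_i>4$, then $\boldsymbol\delta^{BU}$ is minimax for the loss* (1.1).

**Proof.** Put $m_i=n_i/2-2$ and take $0<\varepsilon<\min_i m_i$. Let the $\eta_i$ be independent with prior densities proportional to $(\eta_i-1)^{m_i-\varepsilon-1}\eta_i^{-n_i/2}$ on $(1,\infty)$. Then $1/\eta_i\sim\mathrm{Beta}(2+\varepsilon,m_i-\varepsilon)$, so

$$
E[\eta_i^2]=\frac{m_i(m_i+1)}{\varepsilon(1+\varepsilon)},\qquad
E[(\eta_i-1)^2]=\frac{(m_i-\varepsilon)(m_i-\varepsilon+1)}{\varepsilon(1+\varepsilon)}.
$$

Given $\boldsymbol s$, the variable $\eta_i-1$ has a gamma distribution with shape $m_i-\varepsilon$. Hence

$$
\operatorname{Var}(\eta_i\mid\boldsymbol s)=\frac{E[(\eta_i-1)^2\mid\boldsymbol s]}{m_i-\varepsilon+1},
$$

and the Bayes risk under squared loss is $\sum_i(m_i-\varepsilon)/\{\varepsilon(1+\varepsilon)\}$.

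Suppose that an estimator satisfies $r(\boldsymbol\delta,\boldsymbol\eta)\le M\sum_i\eta_i^2/(n_i-2)$ for all $\boldsymbol\eta$. Averaging over the prior and using $n_i-2=2(m_i+1)$ gives

$$
\sum_{i=1}^k(m_i-\varepsilon)\le\frac M2\sum_{i=1}^km_i.
$$

Letting $\varepsilon\to0$ shows that $M\ge2$. ∎
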